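\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{On Sequences of Sublinear Complexity with Non-Learnable
Subsequences at Recursive Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin constructed a probabilistic algorithm whose output, with probability
close to one, forces a calibration error of at least $1/16$ on every partial
weakly computable randomized forecasting system. The error is detected by a
partial selection rule that reads the past outcomes. We show that $o(n)$ coin
tosses suffice to generate the first $n$ outcomes, and that the selection rule
can be a recursive set of days, which does not read the outcomes. At the same
time we raise the error to $1/8$. For arbitrary probabilistic forecasting
machines, which may have memory and may diverge with positive probability, we
obtain the error $1-\sqrt3/2$, and an explicit constant for every rational
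partition of the range of forecasts. All these constants are optimal. The bound
$o(n)$ cannot be replaced by $n/s(n)$ for any computable nondecreasing
unbounded function~$s$.
\end{abstract}

\section{Introduction}

On day $i$ a forecaster knows the binary outcomes
$\omega_1,\dots,\omega_{i-1}$ and announces a probability $p_i$ that
$\omega_i=1$. Dawid's criterion of {\it calibration}~\cite{Daw82} asks that the
differences $\omega_i-p_i$ average out over suitably selected days. We study how
large a violation of this criterion one sequence of outcomes can force on all
algorithmic forecasters, and how much randomness is needed to generate such a
sequence.

We keep the notation of~\cite{Vyu08}. The sets of finite and of infinite binary
sequences are $\Xi$ and $\Omega$. The empty sequence is $\lambda$, the length of
$x$ is $l(x)$, and $\omega^n=\omega_1\dots\omega_n$. The uniform measure on
$\Omega$ is $L$. Logarithms are binary.

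In the prequential approach a forecaster is judged only on the outcomes that
actually occur. His algorithm therefore has to be {\it defined along} $\omega$,
that is, on all the $\omega^n$, and it may diverge elsewhere. Given a selection
rule $\delta:\Xi\to\{0,1\}$ and the indicator $I$ of a subinterval of $[0,1]$,
his calibration error after $n$ days is
\begin{equation}\label{err}
\left|\frac1n\sum_{i=1}^n\delta(\omega^{i-1})I(p_i)(\omega_i-p_i)\right|.
\end{equation}

Oakes~\cite{Oak85} observed that each deterministic forecaster is miscalibrated
on some sequence. Randomization changes this. Foster and Vohra~\cite{FoV98}
obtained calibration on every sequence for $\delta\equiv1$, and
Lehrer~\cite{Leh01} and Sandroni, Smorodinsky and Vohra~\cite{SSV03} extended
their result to countable families of checking rules.

V'yugin~\cite{Vyu08}, continuing~\cite{Vyu98}, showed that no algorithm achieves
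this for all computable rules. His Theorem~1 gives a probabilistic algorithm
which, with probability at least $1-\epsilon$, outputs a sequence $\omega$ with
the following property. For every weakly computable randomized forecasting
system defined along $\omega$ there are a partial computable rule $\delta$,
defined along $\omega$, and an interval, $[0,\frac12)$ or $[\frac12,1]$, for
which the upper limit of (\ref{err}) is almost surely at least $1/16$. The
forecasts on different days are drawn independently in that theorem, so systems
that use their past realized forecasts, as in~\cite{SSV03}, are excluded. His
Theorem~2 gives the bound $1/8$ for deterministic systems and $I\equiv1$.

To our knowledge these are the strongest results of this type. The related lower
bounds in~\cite{Vyu07,Vyu08b} concern forecasts rounded to a grid, and they
vanish with the mesh of the grid. Kaloci\'nski and Steifer~\cite{KS19}
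constructed a process with no optimal computable predictor, but that process can
be effectively predicted with arbitrarily small error.

In this paper we strengthen V'yugin's theorem in four respects, using a single
generator (Theorems~\ref{main} and~\ref{det}).
\begin{itemize}
\item The constants $1/16$ and $1/8$ become $1/8$ and $1/4$.
\item The selection rule is total and depends only on the number of the day.
\item All probabilistic forecasting machines are miscalibrated, including those
with memory and those that are defined along $\omega$ only with a small
probability. For the two intervals above their error is at least
$1-\sqrt3/2\approx0.134$.
\item The first $n$ outcomes are generated from $o(n)$ coin tosses. So the
Kolmogorov complexity of $\omega^n$ is $o(n)$.
\end{itemize}
We also show that the constants are optimal (Theorem~\ref{upper}), that the
number of coins cannot be $o(n)$ at a computable rate, and that the upper limit
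cannot be replaced by the lower limit (Theorem~\ref{limits}).

Three known ideas enter the construction. The first is to wait for a possibly
divergent computation, but only with a small probability. It underlies
V'yugin's network flows and the ``fireworks'' arguments of Kurtz~\cite{Kur81}
and G\'acs (see~\cite{RS14}). The second, from~\cite{Vyu08}, is that a partial
forecaster which is defined on random continuations must be defined on some
continuation that is bad for it. The third is to guess a rational number just
below an unknown probability, as in~\cite{LMSS56}. To save coins, we assemble a
long bad continuation from many short pieces, of which at most one is sampled in
any run. The probability that the generator waits forever for a piece is charged
to the much larger probability that the forecaster diverges on the sampled piece.

\section{Miscalibrating the forecasts on a recursive set of days}

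A {\it probabilistic algorithm} $(L,F)$ is a machine that reads an
$L$-distributed sequence of coins $\beta$ from left to right and writes a finite
or infinite binary sequence $F(\beta)$. It {\it uses $r(n)$ coins} if, in every
run, it has read at most $r(n)$ coins when it writes the $n$th bit. An
{\it effectively open} subset of $\Omega$ is a union of a recursively enumerable
family of cylinders. Its measure is lower semicomputable, uniformly in the
enumeration.

We consider two classes of forecasters. The first is that of~\cite{Vyu08}. A
{\it randomized forecasting system} assigns a random variable $f(x)\in[0,1]$ to
each $x$ in its domain. Under the {\it overall probability} the forecasts
$p_i=f(\omega^{i-1})$ are independent. The system is {\it weakly computable} if
some algorithm computes $\varphi(x)=\Pr\{f(x)<\frac12\}$ to any given precision
for every $x$ in the domain. Nothing else about $f$ has to be computable.

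A {\it forecasting machine} is an oracle Turing machine which, given an oracle
$\alpha\in\Omega$ and an input $x\in\Xi$, either diverges or outputs a rational
number $f(\alpha;x)\in[0,1]$. Its forecasts are $p_i=f(\alpha;\omega^{i-1})$,
where $\alpha$ is distributed according to $L$. The same $\alpha$ is used on all
days, so the machine can recompute its past forecasts and its past internal
states.

A {\it partition} $T$ is a list of rational numbers $0=t_0<t_1<\dots<t_m=1$. For
$0\le\nu<m$ let $I_\nu$ be the indicator of the cell $[t_\nu,t_{\nu+1})$, where
the last cell also contains the point $1$. Put
\[
A_\nu=\sum_{j=0}^{\nu}\frac1{1-t_j},\qquad
B_\nu=\sum_{j=\nu+1}^{m}\frac1{t_j},\qquad
c(T)=\max_{0\le\nu<m}\frac1{(\sqrt{A_\nu}+\sqrt{B_\nu})^2}.
\]
In particular, $c(0,1)=1/4$ and $c(0,\frac12,1)=(1+\sqrt3)^{-2}=1-\sqrt3/2$. For
a set $D$ of positive integers put
\[
\Delta_n(D,\nu)=\frac1n\sum_{i\le n,\ i\in D}I_\nu(p_i)(\omega_i-p_i).
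\]
Thus $|\Delta_n(D,\nu)|$ is the error (\ref{err}) for the rule with
$\delta(x)=1$ exactly when $l(x)+1\in D$.

We can now state the main result.

\begin{theorem}\label{main}
For every $\epsilon>0$ one can construct a computable function $r(n)=o(n)$ and a
probabilistic algorithm that uses $r(n)$ coins and, with probability at least
$1-\epsilon$, outputs an infinite sequence $\omega$ with the following
properties.

{\rm(a)} Let $T=(0,\frac12,1)$. For every weakly computable randomized
forecasting system defined along $\omega$ there are a recursive set $D$ and
$\nu\in\{0,1\}$ such that, with overall probability one,
\[
\limsup_{n\to\infty}|\Delta_n(D,\nu)|\ge 1/8.
\]

{\rm(b)} Let $T$ be any partition and $f$ any forecasting machine. For almost
every $\alpha$ such that $f(\alpha;\cdot)$ is defined along $\omega$ there are a
recursive set $D$ and a cell $\nu$ such that
\begin{equation}\label{main-b}
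\limsup_{n\to\infty}|\Delta_n(D,\nu)|\ge c(T).
\end{equation}
If $f(\alpha;\cdot)$ is defined along $\omega$ for almost all $\alpha$, then $D$
can always be taken to be one fixed recursive set, independent of $\alpha$, or
its complement.
\end{theorem}

\noindent{\it Proof.} We may assume that $\epsilon<1$ is rational. Infinitely
often, the initial fragment of $\omega$ will almost coincide with a fragment of
a recursive sequence, while to the forecaster it will look like a sample of
independent bits with mean $q$. The first lemma identifies the best value of
$q$. For $0<q<1$ put
\[
\psi_\nu(q)=\min_{t_\nu\le p\le t_{\nu+1}}\max\{q(1-p),(1-q)p\},\qquad
\Psi(q)=\Bigl(\sum_{\nu=0}^{m-1}\frac1{\psi_\nu(q)}\Bigr)^{-1}.
\]

\begin{lemma}\label{value}
The maximum of $\Psi$ on $(0,1)$ equals $c(T)$ and is attained at an algebraic
number.
\end{lemma}
{\it Proof.} Let $t_\nu\le q\le t_{\nu+1}$. Then $\psi_\nu(q)=q(1-q)$, while
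$\psi_j(q)=q(1-t_{j+1})$ for $j<\nu$ and $\psi_j(q)=(1-q)t_j$ for $j>\nu$. Hence
$1/\Psi(q)=H_\nu(q)$, where $H_j(q)=A_j/q+B_j/(1-q)$. The difference
\[
H_j(q)-H_{j-1}(q)=\frac1{q(1-t_j)}-\frac1{(1-q)t_j}
\]
has the sign of $t_j-q$. So $1/\Psi(q)=\min_jH_j(q)$ for all $q$. The minimum of
$H_j$ is $(\sqrt{A_j}+\sqrt{B_j})^2$, attained at
$q=\sqrt{A_j}/(\sqrt{A_j}+\sqrt{B_j})$. $\Box$

\medskip
The next notion lets us treat both classes of forecasters together. An
{\it observer} $g$ is an oracle machine which, given $\alpha\in\Omega$,
$x\in\Xi$ and an integer $d\ge1$, either diverges or outputs a rational number
$g_d(\alpha;x)\in[-1,1]$. Observers can be effectively enumerated, since we may
treat any other output as divergence. For a given observer, let $S(x)$ be the
set of all $\alpha$ such that $g_d(\alpha;y)$ is defined for all $d\le l(x)$ and
all proper prefixes $y$ of $x$. The sets $S(x)$ are uniformly effectively open,
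and they decrease when $x$ is extended. We say that $g$ is {\it defined at}
$(\alpha,\omega)$ if $\alpha\in S(\omega^n)$ for all $n$.

Suppose that $g$ is defined at $(\alpha,\omega)$. A recursive sequence
$z\in\Omega$ is called a {\it $q$-witness} for $g$ at $(\alpha,\omega)$ if, as
$n\to\infty$ within some infinite set of integers,
\begin{gather}
\#\{i\le n:\omega_i\ne z_i\}=o(n),\label{w1}\\
\sum_{i=1}^ng_d(\alpha;\omega^{i-1})(\omega_i-q)=o(n)\quad
\mbox{for each fixed }d.\label{w2}
\end{gather}
The purpose of the construction is to provide witnesses.

A {\it task} is a quadruple $(g,q,a,\eta)$, where $g$ is an observer,
$q\in(0,1)$ is algebraic, and $a,\eta\in(0,1)$ are rational. Number the tasks
effectively by $e=1,2,\dots$ and put $\epsilon_e=2^{-e}\epsilon$. For the task
$e=(g,q,a,\eta)$ and an integer $N\ge2$, let $\theta(e,N)$ be the largest
integer power of $1/2$ such that
\begin{equation}\label{theta}
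\theta(e,N)\le\frac{\epsilon_e\eta}{8N^2}.
\end{equation}
The {\it list of sizes} of task $e$ consists of the integers $N=e+1,e+2,\dots$
in increasing order, with $N$ repeated $\theta(e,N)^{-N^2}$ times. Fix a
computable function $e(k)$ that takes each positive integer value infinitely
often.

\medskip\noindent{\bf Construction.}
The output is a concatenation of blocks. At step $k=1,2,\dots$ we define a
procedure that writes the $k$th block, the position $n_k$ at which this block
ends, and the number $R_k$ of coins allotted to the first $k$ blocks. Put
$n_0=R_0=0$. These definitions are deterministic and effective. Coins are used
only when the procedures are executed.

Some steps will be called {\it attempts} of the task $e(k)$. For each attempt
$k$ we define a computable sequence of rational numbers $\sigma_k(t)$,
$t=1,2,\dots$. They are upper bounds on the probability that the procedure of
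this step does not terminate. Task $e$ is {\it ready} at step $k$ if the sum of
$\sigma_{k'}(k)$ over all its attempts $k'<k$ is at most $\epsilon_e/2$.

Consider step $k$, and let $e=e(k)$ be the task $(g,q,a,\eta)$.

\smallskip
{\it Case 1. Task $e$ is not ready.} The $k$th block is a single zero. Put
$n_k=n_{k-1}+1$ and $R_k=R_{k-1}$.

\smallskip
{\it Case 2. Task $e$ is ready.} Then step $k$ is an attempt of $e$. Take the
next unused entry $N$ of its list of sizes, and put $M=N^2$,
$\theta=\theta(e,N)$ and $b=\lceil\log N\rceil$. Compute a multiple
$\hat q\in[0,1]$ of $2^{-b}$ with $|\hat q-q|\le1/N$. Put
\begin{gather}
h=\max\{n_{k-1},\ R_{k-1},\ M\log(1/\theta),\ \lceil N^5/\eta\rceil\},\label{h}\\
n_k=(N+M)h,\qquad R_k=R_{k-1}+M\log(1/\theta)+bh.\notag
\end{gather}
We write $N_k$, $h_k$, and so on, when the step has to be shown. A {\it piece}
is a binary sequence of length $h$. The block will consist of zeros up to
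position $Nh$, followed by $M$ pieces.

For $x$ of length $n_{k-1}$, let $\hat x$ be $x$ padded with zeros to length
$Nh$. Let $Q_{k-1}(x)$ be the probability that the first $k-1$ procedures
terminate and write $x$. These procedures are already defined, so we have a
program that approximates $Q_{k-1}(x)$ from below.

For concatenations $y$ of at most $M$ pieces we define sets
$G_k(x,y)\subseteq\Omega$ by induction. Put $G_k(x,\lambda)=S(x)$. For a piece
$v$, let $G_k(x,yv)$ consist of all $\alpha\in G_k(x,y)\cap S(\hat xyv)$ such
that
\begin{equation}\label{bal}
\left|\sum_{i=1}^hg_d(\alpha;\hat xyv^{i-1})(v_i-\hat q)\right|\le\frac hN
\qquad\mbox{for }d=1,\dots,N.
\end{equation}
These sets are uniformly effectively open. Hence the function
\[
W_k(y)=\sum_{l(x)=n_{k-1}}Q_{k-1}(x)\,L(G_k(x,y))
\]
is lower semicomputable. Put $a_j=a+\eta(1-j/M)$ for $0\le j\le M$.

The {\it search} of step $k$ is the following deterministic process. Having
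found pieces $u_1,\dots,u_j$, where $0\le j<M$, it approximates the numbers
$W_k(u_1\dots u_jv)$ from below, for all pieces $v$ in parallel. It takes as
$u_{j+1}$ the first piece for which it sees that
\[
W_k(u_1\dots u_ju_{j+1})>a_{j+1}.
\]
The attempt is {\it complete} if all $M$ pieces are eventually found. Note that
the pieces do not depend on the sequence $x$ actually written. Put
$\sigma_k(t)=\theta^{j+1}$ if exactly $j<M$ pieces are found within $t$ steps of
computation, and $\sigma_k(t)=0$ if all $M$ pieces are found within this time.

The procedure for the $k$th block works as follows.
\begin{enumerate}
\item Write zeros up to position $Nh$.
\item Read $R_k-R_{k-1}$ new coins. From the first $M\log(1/\theta)$ of them form
a number $J_k\in\{0,\dots,M\}$ with $\Pr\{J_k\ge j\}=\theta^j$ for $0\le j\le M$.
From the other $bh$ coins form a piece $V_k$ whose bits are independent with mean
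$\hat q$.
\item Run the search until it has found $J_k$ pieces.
\item If $J_k=M$, write $u_1\dots u_M$. Otherwise write $u_1\dots u_{J_k}V_k$,
followed by zeros up to position $n_k$.
\end{enumerate}

This completes step $k$. The algorithm $(L,F)$ executes the procedures one after
another. We regard $J_k$ and $V_k$ as functions of the coins allotted to step
$k$, so they are defined even in runs that do not reach this step.

The sequence $\sigma_k(t)$ is nonincreasing and eventually constant. Its final
value $\sigma_k$ is the probability that $J_k$ exceeds the number of pieces ever
found. Put $\pi_k=\theta_k^{M_k}=\Pr\{J_k=M_k\}$.

\begin{lemma}\label{basic}
The output is infinite with probability at least $1-\epsilon$. The algorithm
uses $r(n)$ coins for a computable function $r(n)=o(n)$.
\end{lemma}
{\it Proof.} Let $k$ be an attempt of task $e$. The task is ready at step $k$, so
the sum of $\sigma_{k'}$ over its attempts $k'\le k$ is at most
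$\epsilon_e/2+\theta_k\le\epsilon_e$. Hence the sum of $\sigma_k$ over all
attempts of all tasks is at most $\epsilon$. This sum bounds the probability of a
finite output.

Let $r(n)=R_k$, where $k$ is the last attempt with $N_kh_k<n$, and let $r(n)=0$
if there is no such attempt. This function is computable because
$N_kh_k\ge n_{k-1}\ge k-1$, and the algorithm uses $r(n)$ coins. By (\ref{h}) we
have $R_k\le(b_k+2)h_k$, whence
\[
r(n)/n\le(\log N_k+3)/N_k.
\]
There are infinitely many attempts, since each task is ready when it is first
visited. Each integer $N$ occurs only finitely often in all the lists of sizes
taken together. So $N_k\to\infty$ along the attempts, and $r(n)=o(n)$. $\Box$

\medskip
Let $P=L\times L$ be the distribution of the pair $(\beta,\alpha)$, and write
$\omega=F(\beta)$. For a fixed observer $g$ put
\[
\rho_k=P\{\mbox{the first $k$ blocks are written and }\alpha\in S(\omega^{n_k})\}.
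\]
These events decrease with $k$. Hence $\rho_k$ decreases to the probability
$\rho(g)$ that $\omega$ is infinite and $g$ is defined at $(\alpha,\omega)$.

The following lemma is the main step. It rests on the fact that an observer can
block a search only by diverging on the actual output.

\begin{lemma}\label{charge}
Let $e=(g,q,a,\eta)$ be a task with $a+\eta\le\rho(g)$. Then the sum of $\pi_k$
over the complete attempts of $e$ is infinite.
\end{lemma}
{\it Proof.} We first show that every attempt $k$ of $e$ satisfies
\begin{equation}\label{key}
\sigma_k\le\frac{\epsilon_e}2(\rho_{k-1}-\rho_k).
\end{equation}
For a complete attempt $\sigma_k=0$. Suppose that the search finds exactly $j<M$
pieces, and let $y=u_1\dots u_j$. Then $W_k(y)\ge a_j$. For $j>0$ this holds by
the choice of $u_j$, and for $j=0$ it holds because
$W_k(\lambda)=\rho_{k-1}\ge\rho(g)\ge a_0$. Since no further piece is found,
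$W_k(yv)\le a_{j+1}$ for every piece $v$.

Fix $x$ and $\alpha$, take $v=V_k$, and replace all undefined values of $g$ in
(\ref{bal}) by zero. Each sum in (\ref{bal}) is then a sum of $h$ martingale
differences, with variance at most $h/4$. By Chebyshev's inequality and
(\ref{h}), the probability that $\alpha\in S(\hat xyV_k)$ but (\ref{bal}) fails is
at most
\[
N\cdot\frac{h/4}{(h/N)^2}=\frac{N^3}{4h}\le\frac\eta{2M}.
\]

Let $X$ be the event that the first $k-1$ blocks are written and that, for their
concatenation $x$, we have $\alpha\in G_k(x,y)\setminus S(\hat xyV_k)$. The piece
$V_k$ is independent of $\alpha$ and of the earlier coins. Therefore
\[
P(X)\ge W_k(y)-{\rm E}\,W_k(yV_k)-\frac\eta{2M}
\ge a_j-a_{j+1}-\frac\eta{2M}=\frac\eta{2M}.
\]
The event $J_k=j$ is independent of $X$ and has probability
$\theta^j(1-\theta)\ge\theta^j/2$. When both events occur, the $k$th block is
written and $\omega^{n_k}$ extends $\hat xyV_k$. Then $\alpha$ belongs to
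$S(\omega^{n_{k-1}})$ but not to $S(\omega^{n_k})$. Using (\ref{theta}), we get
\[
\rho_{k-1}-\rho_k\ge\frac{\eta\theta^j}{4M}\ge\frac{2\theta^{j+1}}{\epsilon_e}
=\frac{2\sigma_k}{\epsilon_e},
\]
which is (\ref{key}).

By (\ref{key}), the sum of $\sigma_k$ over all attempts of $e$ is at most
$\epsilon_e/2$. Suppose that $e$ has only finitely many attempts. For all large
$t$ each of them satisfies $\sigma_k(t)=\sigma_k$. Then $e$ is ready at all late
steps and makes another attempt, a contradiction.

So $e$ uses its whole list of sizes. The attempts of any one size contribute $1$
to the sum of the $\pi_k$, so this sum is infinite. An incomplete attempt has
$\pi_k\le\sigma_k$, so the incomplete attempts contribute at most
$\epsilon_e/2$. $\Box$

\begin{lemma}\label{witness}
For almost every $\beta$ such that $\omega=F(\beta)$ is infinite, the following
holds for all observers $g$ and all algebraic $q\in(0,1)$.

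{\rm(i)} For almost every $\alpha$ such that $g$ is defined at $(\alpha,\omega)$,
there is a $q$-witness for $g$ at $(\alpha,\omega)$.

{\rm(ii)} If $g$ is defined at $(\alpha,\omega)$ for almost all $\alpha$, then one
sequence $z$ is a $q$-witness for almost all $\alpha$.
\end{lemma}
{\it Proof.} (i) Fix $g$ and $q$. Let $E$ be the event that $\omega$ is infinite,
$g$ is defined at $(\alpha,\omega)$, and a $q$-witness exists. It suffices to
prove that $P(E)\ge\rho(g)$. Indeed, (i) then follows from Fubini's theorem,
because there are only countably many pairs $(g,q)$.

We may assume that $\rho(g)>0$. Take any rational $a$ with $0<a<\rho(g)$, and a
task $e=(g,q,a,\eta)$ with $a+\eta\le\rho(g)$. The set of complete attempts of $e$
is recursively enumerable. By Lemma~\ref{charge} we can effectively find finite
subsets $K_1,K_2,\dots$ of it such that $\max K_i<\min K_{i+1}$ and
$\sum_{k\in K_i}\pi_k\ge1$. Their union $K$ is recursive, and
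$\sum_{k\in K}\pi_k=\infty$.

Define $z$ as follows. For each $k\in K$, fill the positions
$N_kh_k<i\le n_k$ with the sequence $y_k=u_1\dots u_{M_k}$ found by the search of
step $k$. Put zeros in all other positions. The sequence $z$ is recursive.

For $k\in K$ let $Y_k$ be the event that the first $k-1$ blocks are written and
$\alpha\in G_k(\omega^{n_{k-1}},y_k)$. Then $P(Y_k)=W_k(y_k)>a$. We claim that
\begin{equation}\label{div}
P\Bigl\{\sum_{k\in K}\pi_k1_{Y_k}=\infty\Bigr\}\ge a.
\end{equation}
Otherwise this series is bounded by a constant on an event $U$ of probability
$1-a+\gamma$ with $\gamma>0$. But $P(U\cap Y_k)\ge\gamma$ for all $k\in K$, so the
integral of the series over $U$ is infinite. This proves (\ref{div}).

Let ${\cal F}_k$ be the $\sigma$-field generated by $\alpha$ and the first $R_k$
coins. For $k\in K$ the event $Z_k=Y_k\cap\{J_k=M_k\}$ belongs to ${\cal F}_k$,
and $P(Z_k\mid{\cal F}_{k-1})=\pi_k1_{Y_k}$. By L\'evy's conditional
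Borel--Cantelli lemma, infinitely many $Z_k$ occur almost surely on the event that
the sum of these conditional probabilities diverges. By (\ref{div}), infinitely
many $Z_k$ occur with probability at least $a$.

Suppose that $Z_k$ occurs, and let $n=n_k$, $N=N_k$, $h=h_k$. Then $\omega^n$ is
written and $\alpha\in S(\omega^n)$. The sequences $\omega^n$ and $z^n$ can differ
only in the first $Nh\le n/N$ positions. Moreover, for $d\le N$,
\[
\left|\sum_{i=1}^ng_d(\alpha;\omega^{i-1})(\omega_i-q)\right|\le\frac{3n}N.
\]
Indeed, the first $Nh$ terms contribute at most $n/N$. Replacing $q$ by $\hat q$
in the other terms changes their sum by at most $n/N$. After this replacement,
their sum is at most $n/N$ in absolute value by (\ref{bal}).

Since $N_k\to\infty$, the event $E$ holds, with the witness $z$, whenever
infinitely many $Z_k$ occur. So $P(E)\ge a$. It remains to let $a$ tend to
$\rho(g)$.

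(ii) Let $\omega$ satisfy (i) for all observers. Split $\alpha$ effectively into
independent uniformly distributed sequences $\alpha^{[1]},\alpha^{[2]},\dots$.
Using a computable numbering $\langle s,d\rangle$ of pairs, define an observer
$g^*$ by
\[
g^*_{\langle s,d\rangle}(\alpha;x)=g_d(\alpha^{[s]};x).
\]
It is defined at $(\alpha,\omega)$ for almost all $\alpha$. There are countably
many recursive sequences. So, by (i), some $z$ is a $q$-witness for $g^*$ on a set
of $\alpha$ of positive measure. For these $\alpha$, the sequence $z$ is a
$q$-witness for $g$ at $(\alpha^{[s]},\omega)$ for every $s$. We thus have
infinitely many independent events of equal probability whose intersection has
positive probability. Each of them must have probability one. $\Box$

\medskip
We now finish the proof of the theorem. By Lemma~\ref{basic}, it is enough to
verify (a) and (b) for any $\omega$ that satisfies Lemma~\ref{witness}. Given a
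witness $z$, put $D_1=\{i:z_i=1\}$ and $D_0=\{i:z_i=0\}$. In what follows $n$ tends
to infinity within the set on which (\ref{w1}) and (\ref{w2}) hold. By (\ref{w1}),
for any forecasts $p_i$,
\begin{align}
\Delta_n(D_1,\nu)&=\frac1n\sum_{i=1}^n\omega_iI_\nu(p_i)(1-p_i)+o(1),\label{d1}\\
-\Delta_n(D_0,\nu)&=\frac1n\sum_{i=1}^n(1-\omega_i)I_\nu(p_i)p_i+o(1).\label{d0}
\end{align}

(a) Let $\varphi_i=\varphi(\omega^{i-1})$. Consider an observer that ignores
$\alpha$ and $d$ and computes $2\varphi(x)-1$ to within $1/(l(x)+1)$. Take a
$\frac12$-witness for it. By (\ref{w2}),
\[
\frac1n\sum_{i=1}^n\omega_i\varphi_i+\frac1n\sum_{i=1}^n(1-\omega_i)(1-\varphi_i)
=\frac12+\frac1n\sum_{i=1}^n(2\varphi_i-1)\Bigl(\omega_i-\frac12\Bigr)
\longrightarrow\frac12.
\]
So one of the two nonrandom averages on the left has upper limit at least $1/4$.
We have $1-p\ge\frac12$ in the cell $\nu=0$ and $p\ge\frac12$ in the cell $\nu=1$.
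Hence (\ref{d1}), (\ref{d0}) and the strong law of large numbers give, with overall
probability one,
\begin{align*}
\Delta_n(D_1,0)&\ge\frac1{2n}\sum_{i=1}^n\omega_i\varphi_i-o(1),\\
-\Delta_n(D_0,1)&\ge\frac1{2n}\sum_{i=1}^n(1-\omega_i)(1-\varphi_i)-o(1).
\end{align*}
This proves (a).

(b) By Lemma~\ref{value}, choose an algebraic $q$ with $\Psi(q)=c(T)$. Consider the
observer whose first $2m$ coordinates are $I_\nu(p)(1-p)$ and $I_\nu(p)p$ for
$0\le\nu<m$, where $p=f(\alpha;x)$, and whose other coordinates are zero. It is
defined at $(\alpha,\omega)$ exactly when $f(\alpha;\cdot)$ is defined along
$\omega$. Let $z$ be a $q$-witness for it at $(\alpha,\omega)$.

Let $w_\nu$ be the fraction of the first $n$ forecasts that lie in cell $\nu$, and
let $\bar p_\nu$ be their mean (any point of the cell if $w_\nu=0$). By (\ref{w2}),
(\ref{d1}) and (\ref{d0}),
\begin{align*}
\Delta_n(D_1,\nu)&=w_\nu\,q(1-\bar p_\nu)+o(1),\\
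-\Delta_n(D_0,\nu)&=w_\nu\,(1-q)\bar p_\nu+o(1).
\end{align*}
The larger of these two numbers is at least $w_\nu\psi_\nu(q)-o(1)$. Since
$\sum_\nu w_\nu=1$, we have $\max_\nu w_\nu\psi_\nu(q)\ge\Psi(q)=c(T)$. Therefore one
of the $2m$ pairs $(D_0,\nu)$, $(D_1,\nu)$ satisfies (\ref{main-b}). The last
assertion of (b) follows by using the witness from Lemma~\ref{witness}(ii). This
completes the proof of Theorem~\ref{main}. $\Box$

\medskip
The same generator improves the deterministic result of~\cite{Vyu08}.

\begin{theorem}\label{det}
Let $\omega$ be as in Theorem~\ref{main}. For every partial computable real function
$f:\Xi\to[0,1]$ defined along $\omega$ there is a recursive set $D$ such that
\[
\limsup_{n\to\infty}\Bigl|\frac1n\sum_{i\le n,\ i\in D}
(\omega_i-f(\omega^{i-1}))\Bigr|\ge1/4.
\]
\end{theorem}
{\it Proof.} Apply Theorem~\ref{main}(b), with $T=(0,1)$, to a machine that ignores
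$\alpha$ and computes $f(x)$ to within $1/(l(x)+1)$. $\Box$

\section{Matching the bounds}

We first show that the constants cannot be increased for any sequence $\omega$,
however it is generated and however the days are selected. Let
\[
\Delta_n^*=\max_\nu\ \max_{D\subseteq\{1,\dots,n\}}|\Delta_n(D,\nu)|.
\]
This number bounds (\ref{err}) for $I=I_\nu$ and every selection rule $\delta$.

\begin{theorem}\label{upper}
{\rm(a)} Let $T=(0,\frac12,1)$. For every $\omega\in\Omega$ there is an everywhere
defined weakly computable randomized forecasting system such that
$\limsup_n\Delta_n^*\le1/8$ with overall probability one.

{\rm(b)} For every partition $T$ there is a forecasting machine, almost surely defined
on all of $\Xi$, such that for every $\omega\in\Omega$ we have
$\limsup_n\Delta_n^*\le c(T)$ almost surely. For $T=(0,1)$ the machine can be taken
deterministic and total.
\end{theorem}
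{\it Proof.} We use an effective form of Blackwell's approachability
theorem~\cite{Bla56}, and include the standard argument. Let $\cal A$ be a recursive
set of actions, and let $u(s,o)\in[0,1]^d$ be a rational vector computable from
$s\in\cal A$ and $o\in\{0,1\}$. For a finitely supported distribution $\mu$ on
$\cal A$, write $u(\mu,o)$ for the mean of $u(s,o)$.

\begin{lemma}\label{black}
Let $c\in[0,1)$ be computable. Suppose that for every $q\in[0,1]$ and every $c'>c$ there
is a $\mu$ such that all coordinates of $(1-q)u(\mu,0)+qu(\mu,1)$ are less than $c'$.
Then from $x\in\Xi$ one can compute a finitely supported rational distribution $\mu_x$
so that, for every $\omega$, each coordinate of
$\frac1n\sum_{i\le n}u(\mu_{\omega^{i-1}},\omega_i)$ has upper limit at most $c$.
\end{lemma}
{\it Proof.} Fix a computable sequence of rational numbers $c_n\in(c,1]$ tending to $c$.
Write $\mu_i=\mu_{\omega^{i-1}}$ and
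$\xi_n=\sum_{i\le n}(u(\mu_i,\omega_i)-c_i{\bf1})$. Let $w=\xi_{n-1}^+$ be the
coordinatewise positive part of $\xi_{n-1}$. If $w=0$, let $\mu_n$ be any fixed action.
Otherwise consider the convex subset of the plane formed by the points
\[
\bigl(\langle w,u(\mu,0)-c_n{\bf1}\rangle,\ \langle w,u(\mu,1)-c_n{\bf1}\rangle\bigr).
\]
It meets the open negative quadrant, for otherwise a separating line would give a $q$
that violates the hypothesis with $c'=c_n$. So some rational $\mu$ makes both
coordinates negative. We find one by exhaustive search and call it $\mu_n$. In both cases
\[
\|\xi_n^+\|^2\le\|w+u(\mu_n,\omega_n)-c_n{\bf1}\|^2\le\|\xi_{n-1}^+\|^2+d.
\]
Hence every coordinate of $\xi_n$ is at most $\sqrt{dn}$. $\Box$

\medskip
If the actions are drawn independently from the distributions $\mu_{\omega^{i-1}}$, the
same bound holds almost surely for the realized averages, by the strong law of large
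numbers.

(a) Take ${\cal A}=\{0,1\}$, $u(0,o)=(o/2,0)$ and $u(1,o)=(0,(1-o)/2)$. Given $q$, play
action $1$ with probability $q$. Both mean coordinates equal $q(1-q)/2\le1/8$, so
Lemma~\ref{black} applies with $c=1/8$.

For $x$ of length $i-1$, draw an action from $\mu_x$. Forecast
$\omega_i(\frac12-\frac1{2i})$ after action $0$, and $(1+\omega_i)/2$ after action $1$.
These values depend on the given sequence $\omega$, which weak computability permits: the
function $\varphi(x)=\mu_x\{0\}$ is total and computable. The difference $\omega_i-p_i$
equals $\omega_i/2+O(1/i)$ in the cell $\nu=0$ and $-(1-\omega_i)/2$ in the cell $\nu=1$.
So $\Delta_n^*$ is at most the larger coordinate of the realized average of $u$, plus
$o(1)$.

(b) Let $\cal A$ be the set of rational numbers in $[0,1]$. Let $u(p,o)$ have the $2m$
coordinates $oI_\nu(p)(1-p)$ and $(1-o)I_\nu(p)p$. For $q\in\{0,1\}$ the action $p=q$
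makes all mean coordinates zero. For $0<q<1$, choose cell $\nu$ with probability
$\Psi(q)/\psi_\nu(q)$, and play a rational point of this cell close to the minimizer in
the definition of $\psi_\nu(q)$. All mean coordinates are then at most
$\Psi(q)\le c(T)$, up to an arbitrarily small error. So Lemma~\ref{black} applies with
$c=c(T)$.

The machine samples its forecast from $\mu_x$, using disjoint parts of $\alpha$ on
different days. For every $D$,
\[
-\frac1n\sum_{i=1}^n(1-\omega_i)I_\nu(p_i)p_i\le\Delta_n(D,\nu)\le
\frac1n\sum_{i=1}^n\omega_iI_\nu(p_i)(1-p_i),
\]
and the bound follows. For $T=(0,1)$ the vector $u(p,o)$ is affine in $p$, so the machine
can output the mean of $\mu_x$ instead of a sample. $\Box$

\medskip
The last theorem applies to every generator. Let $C(x)$ be the plain Kolmogorov complexity
of $x$. We use the standard facts that $C$ is upper semicomputable and that fewer than
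$2^{t+1}$ sequences satisfy $C(x)\le t$. An {\it order} is a computable nondecreasing
unbounded function with positive integer values.

\begin{theorem}\label{limits}
Let $(L,F)$ be any probabilistic algorithm. For almost every $\beta$ such that
$\omega=F(\beta)$ is infinite, the following holds.

{\rm(a)} There is a total computable deterministic forecaster for which the lower limit
of {\rm(\ref{err})} is zero for every partial computable rule $\delta$ defined along
$\omega$ and every interval with rational endpoints.

{\rm(b)} Suppose that $C(\omega^n)\le n/s(n)$ for some order $s$ and all large $n$. Then
there is a partial computable $f:\Xi\to\{0,1\}$, defined along $\omega$, such that
$\#\{i\le n:f(\omega^{i-1})\ne\omega_i\}=o(n)$. In particular, this conclusion holds if the
algorithm uses $n/s(n)$ coins for some order $s$.
\end{theorem}
{\it Proof.} (a) Let $\rho$ be the probability of an infinite output. We may assume that
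$\rho>0$. Fix a rational $a$ with $0<a<\rho$, and put $m_0=0$ and $m_j=j!$ for $j\ge1$. For
each $j\ge1$ we can compute a finite union $U_j$ of cylinders, with $L(U_j)>a$, such that on
each of these cylinders the first $m_j$ output bits are written and determined.

On the days $m_{j-1}<i\le m_j$, forecast the conditional probability of $\omega_i=1$ given
$\omega^{i-1}$ and given $\beta\in U_j$. If the condition has probability zero, forecast
$\frac12$. This forecaster is total and computable, with rational values.

Fix $\delta$ and $I$, and extend $\delta$ by zero where it is undefined. Conditionally on
$U_j$, the terms of the sum in (\ref{err}) with $m_{j-1}<i\le m_j$ are martingale differences
bounded by $1$. By Chebyshev's inequality, the set of $\beta\in U_j$ for which their sum
exceeds $m_j^{3/4}$ in absolute value has measure at most $m_j^{-1/2}$. There are countably
many pairs $(\delta,I)$. By the Borel--Cantelli lemma, almost surely for each pair the error
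(\ref{err}) at $n=m_j$ is at most $1/j+m_j^{-1/4}$ for all large $j$ with $\beta\in U_j$.

The set of $\beta$ that belong to infinitely many $U_j$ has measure at least $a$, and these
$\beta$ have infinite outputs. Letting $a$ tend to $\rho$ proves (a).

(b) We combine the halving algorithm (see~\cite{Lit88}) with the device of approximating the
$j$th effectively open set to within $j^{-2}$ in measure (compare~\cite[Lemma~12]{BDS21}).
There are countably many orders, so we may fix $s$. Choose a computable increasing sequence
of powers of two $m_j$ with $m_j\ge j^3$ and $s(m_j)\ge j^3$. Now let $U_j$ be the set of all
$\beta$ such that $F(\beta)$ has length at least $m_{j+1}$ and
\[
C(F(\beta)^n)\le n/j^3\qquad\mbox{for }m_j\le n\le m_{j+1}.
\]
Uniformly in $j$, enumerate $U_j$ as a union of disjoint cylinders, each of which determines
the first $m_{j+1}$ output bits. Divide this enumeration into consecutive finite
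{\it batches}, closing a batch as soon as its measure reaches $j^{-2}$. At most $j^2$ batches
are closed, and the rest of $U_j$ has measure at most $j^{-2}$. By the Borel--Cantelli lemma,
for almost every $\beta$ satisfying the hypothesis of (b) there is a $j_0$ such that $\beta$
lies in a closed batch of $U_j$ for all $j\ge j_0$.

Put $f(x)=0$ for $l(x)<m_{j_0}$. For longer $x$, find $k$ and $j$ such that
$2^k\le l(x)<2^{k+1}$ and $m_j\le2^k<m_{j+1}$. Each closed batch of $U_j$ gives a finite set of
output prefixes of length $2^{k+1}$. The logarithm of the size of this set is less than
$2^{k+1}/j^3+1$. Wait for the first closed batch whose set contains an extension of $x$, and let
$f(x)$ be the majority value of the next bit among these extensions, with ties broken in favour
of $0$. The function $f$ is partial computable and is defined along $\omega$.

While $x$ runs through the prefixes of $\omega$ with $2^k\le l(x)<2^{k+1}$, the number of the
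batch in use never decreases. Each mistake removes at least half of the remaining extensions in
that batch. So the number of mistakes on these prefixes is at most
\[
j^2\bigl(2^{k+1}/j^3+2\bigr)\le2^{k+2}/j,
\]
where we used $j^3\le2^k$. Since $j\to\infty$ as $k\to\infty$, there are $o(n)$ mistakes on the
first $n$ days.

Finally, suppose that the algorithm uses $n/s(n)$ coins. Then
$C(\omega^n)\le n/s(n)+O(\log n)$. For large $n$ this is at most $n/s'(n)$, where
$s'(n)=\max\{1,\lfloor\frac12\min\{s(n),\sqrt n\}\rfloor\}$ is an order. $\Box$

\medskip
For the forecaster in (b), the error (\ref{err}) tends to zero under every selection rule. Thus
the ratio $r(n)/n$ in Theorem~\ref{main} tends to zero, but it cannot be made to do so at a
computable rate, even if the constants in that theorem are replaced by arbitrarily small positive
numbers.

\begin{thebibliography}{99}

\bibitem{BDS21}
Bienvenu, L., Delle Rose, V., Steifer, T.: Probabilistic vs deterministic gamblers.
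arXiv:2112.04460 (2021)

\bibitem{Bla56}
Blackwell, D.: An analog of the minimax theorem for vector payoffs.
Pacific J. Math. {\bf 6} (1956) 1--8

\bibitem{Daw82}
Dawid, A.P.: The well-calibrated Bayesian.
J. Amer. Statist. Assoc. {\bf 77} (1982) 605--610

\bibitem{LMSS56}
de Leeuw, K., Moore, E.F., Shannon, C.E., Shapiro, N.: Computability by probabilistic machines.
In: Automata Studies, Princeton University Press (1956) 183--212

\bibitem{FoV98}
Foster, D.P., Vohra, R.: Asymptotic calibration. Biometrika {\bf 85} (1998) 379--390

\bibitem{KS19}
Kaloci\'nski, D., Steifer, T.: An almost perfectly predictable process with no optimal predictor.
In: IEEE International Symposium on Information Theory (2019)

\bibitem{Kur81}
Kurtz, S.: Randomness and Genericity in the Degrees of Unsolvability.
PhD thesis, University of Illinois at Urbana-Champaign (1981)

\bibitem{Leh01}
Lehrer, E.: Any inspection is manipulable. Econometrica {\bf 69} (2001) 1333--1347

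\bibitem{Lit88}
Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold
algorithm. Machine Learning {\bf 2} (1988) 285--318

\bibitem{Oak85}
Oakes, D.: Self-calibrating priors do not exist. J. Amer. Statist. Assoc. {\bf 80} (1985) 339

\bibitem{RS14}
Rumyantsev, A., Shen, A.: Probabilistic constructions of computable objects and a computable
version of Lov\'asz local lemma. arXiv:1305.1535 (2013)

\bibitem{SSV03}
Sandroni, A., Smorodinsky, R., Vohra, R.: Calibration with many checking rules.
Math. Oper. Res. {\bf 28} (2003) 141--153

\bibitem{Vyu98}
V'yugin, V.V.: Non-stochastic infinite and finite sequences.
Theoret. Comput. Sci. {\bf 207} (1998) 363--382

\bibitem{Vyu07}
V'yugin, V.V.: On calibration error of randomized forecasting algorithms.
In: Algorithmic Learning Theory (ALT 2007), Springer (2007)

\bibitem{Vyu08}
V'yugin, V.V.: On sequences with non-learnable subsequences. arXiv:0806.4341 (2008)

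\bibitem{Vyu08b}
V'yugin, V.V.: A game-theoretic version of Oakes' example for randomized forecasting.
arXiv:0808.3746 (2008)

\end{thebibliography}
\end{document}
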